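# The Causal-Effect Score under Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized causal-effect score of a database tuple is defined from a joint distribution over possible worlds, yet a probabilistic database usually stores only one probability per tuple. We ask for the exact range of the score over all distributions with those marginals. We classify the complexity of both endpoints for all counting and Boolean conjunctive queries without self-joins. For counting queries, the boundary is a new pattern, the *weak triad*: the lower endpoint is either computable exactly in polynomial time, or NP-hard to approximate within a polynomial factor.

## 1. Introduction

An attribution score explains a query answer by measuring how much each tuple contributes to it. The *causal-effect score* (Salimi et al., 2016) compares the expected answer when a tuple is forced into the database with the expected answer when it is forced out. Originally, tuples were taken to be independent, each with probability 1/2.

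Azúa and Bertossi (2025) extended the score to arbitrary joint distributions, in order to accommodate correlated data. They axiomatized this *Generalized Causal-Effect Score* (GCES). They also proved that, for independent tuples and Boolean conjunctive queries without self-joins, it is tractable for hierarchical queries and #P-hard otherwise.

To use the generalization, one must know the joint distribution. A database assembled from several sources typically provides a probability for each tuple and nothing about the correlations. This raises the question studied here:

> *What do the tuple probabilities alone imply about the causal effect of a tuple, and for which queries can this be computed?*

The possible values of the score form an interval. Its lower endpoint is the effect that a tuple is guaranteed to have, whatever the correlations are.

In this work, we determine the complexity of both endpoints. Let $q$ be a conjunction of atoms without self-joins, and let the tuple belong to the relation of atom $A$. Let $q_A$ be obtained from $q$ by deleting $A$ and its variables. Assuming P ≠ NP, the endpoints are computable in polynomial time exactly in the following cases.

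| Query | Lower endpoint | Upper endpoint |
|---|---|---|
| counting query $\#q$ | $q_A$ has no weak triad | always |
| Boolean query $\exists q$ | $q_A$ has no triad | the component of $A$ has no triad |

The first row is our main result. Under independence, the score for a counting query is always easy, by linearity of expectation. Without independence, a dichotomy appears. Queries without weak triads lie strictly between the hierarchical queries, which govern probabilistic evaluation, and the triad-free queries, which govern weighted resilience. We prove a decomposition theorem for them and turn it into a recursive minimum-cut algorithm. In every other case we rule out even a polynomial-factor approximation.

Section 2 recalls the necessary notions and discusses related work. Section 3 defines the causal-effect interval. Sections 4 and 5 treat counting and Boolean queries, respectively. Section 6 lists open directions. The proofs of the dichotomies are in the Appendix.

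## 2. Background

**Queries.** Throughout, $q$ is a conjunction of atoms with pairwise different predicates. Atoms contain no constants and no repeated variables, since these can be removed by a preliminary selection. Nullary atoms are allowed. We write $\mathit{Var}(A)$ for the set of variables of atom $A$.

A *witness* in an instance $W$ is an assignment that maps every atom to a tuple of $W$. We identify it with its set of tuples. The counting query $\#q$ returns the number of witnesses. The Boolean query $\exists q$ returns 1 if there is a witness, and 0 otherwise. The empty conjunction has one witness.

The *components* of $q$ are those of the graph in which two atoms are adjacent when they share a variable. The query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. Queries are fixed, so complexity always means data complexity.

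**Probabilistic Databases and the GCES.** A probabilistic database $D^p$ is a finite instance $D$ with a distribution $p$ on its subsets, called *worlds*. For a numerical query $\mathcal Q$ and an endogenous tuple $\tau$, the GCES is

$$\mathit{CE}(D^p,\mathcal Q,\tau)=\mathbb E_p(\Delta_\tau),\qquad \Delta_\tau(W):=\mathcal Q[W\cup\{\tau\}]-\mathcal Q[W\setminus\{\tau\}].$$

Exogenous tuples have probability 1.

**Triads.** For distinct atoms $A,B,C$, write $A\sim_C B$ if there is a nonempty sequence of variables outside $\mathit{Var}(C)$ such that the first occurs in $A$, the last occurs in $B$, and any two consecutive ones occur together in some atom. The three atoms form a *triad* if $A\sim_C B$, $B\sim_A C$ and $A\sim_B C$. This is the notion of Freire et al. (2015), with all atoms eligible.

**Fact 1** (Tucker, 1972). A query has no triad if and only if its atoms can be ordered so that the atoms containing each variable are consecutive. ■

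In Tucker's terminology, a triad is an asteroidal triple of atoms in the incidence graph of atoms and variables.

**Optimization with Fixed Marginals.** For weights $y:D\to\mathbb Q$, put $y(W)=\sum_{t\in W}y(t)$. We use the following consequence of linear-programming duality and the ellipsoid method.

**Fact 2** (Grötschel et al., 1988; Altschuler and Boix-Adserà, 2023, Theorem 4.1). Consider a family of polynomial-time computable functions $f:2^D\to\mathbb Z$. Suppose that a world minimizing $f(W)-y(W)$ can be found in polynomial time for every rational $y$. Then the minimum of $\mathbb E_p(f)$ over all $p$ with given rational marginals can be computed in polynomial time, together with an optimal $p$ of polynomial support. ■

**Related Work.** Earlier complexity results for the causal-effect score and related expected scores assume independence (Livshits et al., 2021; Karmakar et al., 2024; Azúa and Bertossi, 2025). Cifuentes et al. (2024) study ranges of SHAP scores when independence is kept and the marginals vary. We fix the marginals and let the dependence vary, in the spirit of partial identification of causal effects (Manski, 1990).

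Sharp probability bounds from marginals were studied by Hailperin (1965) and, for network reliability, by Zemel (1982). Pitowsky (1991) proved hardness results for related marginal problems. Flesca et al. (2014) use this semantics for probabilistic databases with denial constraints, and give general complexity bounds and tractable cases. They do not consider attribution scores or expected counts.

The closest classifications concern tuple deletion. Meliou et al. (2010) introduced a flow algorithm for responsibility. Freire et al. (2015) and Makhija and Gatterbauer (2023) classified resilience and responsibility by means of triads. Our Boolean algorithms combine that flow construction with Zemel's approach. Hu et al. (2020) classify the problem of removing a prescribed number of query answers with few deletions. Their boundary differs from ours: their problem is already NP-hard for $R(x)\wedge S(x,y)\wedge T(y)$, which is on our tractable side. To our knowledge, neither the weak-triad criterion nor a dichotomy for minimum expected join size was previously known.

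## 3. The Causal-Effect Interval

### 3.1 Compatible Distributions

**Definition 1.** Let $\pi$ assign a rational probability to each tuple of $D$. A distribution $p$ is *compatible* with $\pi$ if $P(t\in W)=\pi(t)$ for all $t\in D$. For $f:2^D\to\mathbb R$, let $\underline{\mathbb E}(f)$ and $\overline{\mathbb E}(f)$ be the minimum and maximum of $\mathbb E_p(f)$ over compatible $p$. The *causal-effect interval* of $\tau$ has endpoints

$$\underline{\mathit{CE}}(\mathcal Q,\tau):=\underline{\mathbb E}(\Delta_\tau),\qquad \overline{\mathit{CE}}(\mathcal Q,\tau):=\overline{\mathbb E}(\Delta_\tau).\qquad\blacksquare$$

The compatible distributions form a nonempty polytope on which the GCES is linear. Hence every value in the interval is attained.

**Example 1.** Let $q=A(x)\wedge R(x)\wedge S(x)$. Give $A(a),A(b),R(a),S(a)$ probability $1/2$, give $R(b)$ probability 1, and give $S(b)$ probability $1/5$.

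For $\#q$, the score of $A(b)$ is $1/5$ under every compatible distribution. The score of $A(a)$ is $1/4$ under independence, but its interval is $[0,1/2]$. Thus the marginals do not determine which tuple is the better explanation. ■

### 3.2 Residual Queries

**Definition 2.** The *residual query* $q_A$ is obtained by deleting $A$ from $q$ and deleting the variables of $A$ from all other atoms.

An *$A$-tuple* is a tuple of the relation of $A$. For an $A$-tuple $\tau$ and a world $W$, the instance $W_\tau$ consists of the tuples of $W$ in the other relations that agree with $\tau$ on the shared variables, with those variables projected away. ■

Witnesses containing $\tau$ correspond to witnesses of the residual query. Therefore,

$$\text{for }\#q:\quad \Delta_\tau(W)=\#q_A[W_\tau],\tag{1}$$

$$\text{for }\exists q:\quad \Delta_\tau(W)=\exists q_A[W_\tau]\cdot\big(1-\exists q[W\setminus\{\tau\}]\big).\tag{2}$$

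**Remark 1.** One endpoint has a closed form. Summing over the witnesses $w$ in $D$ that contain $\tau$, with an empty minimum equal to 1,

$$\overline{\mathit{CE}}(\#q,\tau)=\sum_{w\ni\tau}\ \min_{t\in w\setminus\{\tau\}}\pi(t).$$

Each summand is an upper bound on $P(w\setminus\{\tau\}\subseteq W)$. The classical comonotone coupling attains all these bounds at once: draw $\theta$ uniformly from $[0,1]$ and take $W=\{t:\theta<\pi(t)\}$. In contrast, the lower bounds for individual witnesses cannot always be attained simultaneously (see Example 3). ■

## 4. Computational Complexity for Counting Queries

By (1), we must understand $\underline{\mathbb E}(\#q)$, the smallest expected join size allowed by the marginals. We begin with the pattern that makes it hard.

**Definition 3.** A triple $(A,B,C)$ of distinct atoms is a *weak triad* if

$$A\sim_C B,\qquad B\sim_A C,\qquad \mathit{Var}(A)\not\subseteq\mathit{Var}(B),\qquad \mathit{Var}(C)\not\subseteq\mathit{Var}(B).\qquad\blacksquare$$

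The two basic examples are the path and the triangle:

$$q_{\rm path}=R(u,x)\wedge S(x,y)\wedge T(y,v),\qquad q_\triangle=R(z,x)\wedge S(x,y)\wedge T(y,z).$$

**Remark 2.** (a) Every triad is a weak triad. The query $q_{\rm path}$ has a weak triad but no triad.

(b) A hierarchical query has no weak triad. In such a query, each connecting sequence can be replaced by its variable with the largest set of atoms. The first two conditions would then give two variables that violate hierarchy.

(c) The variable sets of a weak triad are pairwise incomparable. Hence the non-hierarchical query $R(x)\wedge S(x,y)\wedge T(y)$ has none. ■

The absence of weak triads yields a recursive decomposition.

**Definition 4.** A *split* of $q$ is a partition of its atoms into $K_1,M_1,M_2,K_2$, where $M_1,M_2$ are nonempty and $K_1,K_2$ may be empty. With $U_i:=\bigcap_{A\in M_i}\mathit{Var}(A)$, we require for $i=1,2$:

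(a) Every variable that occurs both inside and outside $M_i$ belongs to $U_i$.

(b) The variable sets of the atoms in $K_i$ form a chain under inclusion, and are contained in $U_i$.

The *cores* $q_1,q_2$ are obtained by deleting the variables $U_i$ from $M_i$. ■

**Example 2.** The query $A(x)\wedge R(x,y,u)\wedge R'(x,y,v)\wedge S(y,z)\wedge B(z)$ has the split $K_1=\{A\}$, $M_1=\{R,R'\}$, $M_2=\{S\}$, $K_2=\{B\}$. Here $U_1=\{x,y\}$ and $U_2=\{y,z\}$. The cores are $R(u)\wedge R'(v)$ and the nullary atom $S()$. ■

**Proposition 1.** If $q$ has at least two atoms and no weak triad, then it has a split, and neither core has a weak triad. ■

A split expresses the count as a bilinear form in the counts of the cores. This lets us solve the optimization problem required by Fact 2.

**Proposition 2.** If $q$ has no weak triad, then, given $D$ and rational weights $y$, a world minimizing $\#q[W]-y(W)$ can be found in polynomial time. ■

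The next example shows where hardness comes from.

**Example 3.** Given a graph $G=(V,E)$ with arbitrarily oriented edges, build the following instance for $q_{\rm path}$.

| | Probability 1 | Probability 1/2 |
|---|---|---|
| for each vertex $i$ | $R(0,i)$ | $R(1,i)$ |
| for each edge $e=(i,j)$ | $S(j,e),\ T(e,0)$ | $S(i,e),\ T(e,1)$ |

Lemma 2 in the Appendix shows that

$$\underline{\mathbb E}(\#q_{\rm path})=3|E|-\tfrac12\,\mathrm{maxcut}(G).\tag{3}$$

When $G$ is a triangle, the expected count ranges over $[8,\,13.5]$, and independence gives $10.125$. Minimizing the probability of each witness separately gives $7.5$, which is unattainable. ■

**Proposition 3.** (a) If $q$ has a weak triad, computing $\underline{\mathbb E}(\#q)$ is NP-hard, even when all probabilities are $1/2$ or 1. With general probabilities, approximating it within a factor $|D|^\delta$ is NP-hard for some $\delta>0$.

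(b) If $q$ has a triad, then for some $\varepsilon>0$ it is NP-hard to distinguish $\underline{\mathbb E}(\exists q)=0$ from $\underline{\mathbb E}(\exists q)\ge\varepsilon$, even when all probabilities are $1/2$ or 1. ■

**Theorem 1.** Let $A$ be an atom of a conjunction $q$ without self-joins. Consider inputs $(D,\pi,\tau)$, where $\tau$ is an $A$-tuple.

(a) If $q_A$ has no weak triad, the causal-effect interval for $\#q$ can be computed in polynomial time, together with distributions attaining its endpoints.

(b) Otherwise, computing $\underline{\mathit{CE}}(\#q,\tau)$ is NP-hard, even when all probabilities are $1/2$ or 1. With general probabilities, approximating it within a factor $|D|^\delta$ is NP-hard for some $\delta>0$. ■

**Remark 3.** (a) The probabilities $1/2$ and 1 are those that the original causal-effect score gives to endogenous and exogenous tuples. Exact hardness thus results from dropping independence alone.

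(b) Propositions 2 and 3, with Fact 2, also classify minimum expected join size itself: it is in polynomial time without a weak triad, and NP-hard with one. ■

## 5. Computational Complexity for Boolean Queries

For a Boolean query, a tuple has an effect only in worlds where every witness needs it. The two factors in (2) lead to different criteria for the two endpoints.

**Theorem 2.** Let $A$ be an atom of a conjunction $q$ without self-joins, and let $\tau$ range over $A$-tuples.

(a) If $q_A$ has no triad, $\underline{\mathit{CE}}(\exists q,\tau)$ is computable in polynomial time.

(b) If the component of $A$ has no triad, $\overline{\mathit{CE}}(\exists q,\tau)$ is computable in polynomial time.

(c) When either condition fails, the corresponding endpoint is NP-hard to approximate within some constant additive error, even when all probabilities are $1/2$ or 1. ■

**Example 4.** For the Boolean query with body $R(x)\wedge S(x,y)\wedge T(y)$, the score under independence is #P-hard (Azúa and Bertossi, 2025). Its exact range over all correlations is nevertheless computable in polynomial time.

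Now consider the cycle $R_1(x_1,x_2)\wedge\dots\wedge R_k(x_k,x_1)$, with $k\ge3$. It has a triad. Each residual query is a path of $k-3$ binary atoms with a unary atom at each end. For the Boolean query, the lower endpoint is therefore always tractable and the upper endpoint always hard. For the counting query, the lower endpoint is tractable for $k\le5$, by Remark 2(c). It is hard for $k\ge6$, because three consecutive binary atoms of the residual query form a weak triad. ■

## 6. Discussion and Conclusions

The GCES can be bounded sharply without choosing a model of the correlations, and we have determined when this is feasible for two basic query classes. Removing independence can make a hard problem easy, as in Example 4, or an easy problem inapproximable, as in Theorem 1. The following questions are not settled here.

*Self-Joins and Projections:* With self-joins, a tuple can play several roles in one witness. When distinct projected answers are counted, the effect combines features of (1) and (2). Both cases need further arguments.

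*Other Aggregates:* Our algorithm enumerates polynomially many possible counts. Sums of values written in binary do not permit this enumeration.

*Rankings:* Disjoint intervals certify that one tuple always outranks another. Overlapping intervals are inconclusive, because both scores depend on the same distribution. A classification for differences of scores would close this gap.

# Appendix: Proofs

## A. Proofs of Section 4

**Proof of Proposition 1.** A weak triad in a core would also be one in $q$, so we only need to find a split.

By Fact 1, number the atoms $1,\dots,m$ so that every variable occupies an interval. Write $V_j$ for the variables of atom $j$, with $V_0=V_{m+1}=\emptyset$. A variable *crosses* $h$ if it belongs to $V_h\cap V_{h+1}$.

Let $d$ be the first position at which an interval ends, and $e$ the last at which one starts. If there are no variables, put $d=m$ and $e=1$. Then

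$$V_1\subseteq\dots\subseteq V_d,\qquad V_e\supseteq\dots\supseteq V_m.$$

It suffices to find $s\le h<t$, with $s\le d$ and $t\ge e$, such that $M_1=[s,h]$ and $M_2=[h+1,t]$ satisfy Definition 4(a). Indeed, the variable sets of $K_1=[1,s-1]$ then form a chain inside $V_s$, and they lie in $U_1$ by (a). The same holds for $K_2=[t+1,m]$.

If $e\le d+1$, take $s=h=\min(d,m-1)$ and $t=h+1$. Single atoms satisfy (a).

Now assume $e\ge d+2$. By the choice of $d$ and $e$,

$$V_d\not\subseteq V_j\quad\text{and}\quad V_e\not\subseteq V_j\qquad\text{for }d<j<e.\tag{4}$$

Let $Y=V_d\cap V_e$. Let $[s,t]\supseteq[d,e]$ be the intersection of the intervals of the variables in $Y$, or $[1,m]$ if $Y$ is empty. Call $h\in[d,e-1]$ a *gap* if every variable crossing it belongs to $Y$.

*Step 1: gaps exist.* Let $h_1$ be the least $h\ge d$ such that every variable crossing $h$ belongs to $V_e$. Then $h_1\le e-1$. Each of $d,\dots,h_1-1$ is crossed by a variable outside $V_e$, so

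$$h_1>d\ \text{ implies }\ d\sim_e h_1.\tag{5}$$

Suppose that $h_1$ is not a gap. A variable of $V_e\setminus V_d$ then crosses it, so $h_1>d$ and $h_1\sim_d e$. By (4) and (5), $(d,h_1,e)$ is a weak triad, a contradiction.

Symmetrically, let $h_2$ be the greatest $h\le e-1$ such that every variable crossing $h$ belongs to $V_d$. It is also a gap, and $h_1\le h_2$.

*Step 2: variables leaving $[s,t]$.* Call a variable outside $Y$ *left* if it crosses $s-1$, and *right* if it crosses $t$. We claim that every left variable $x$ ends exactly at $h_1$.

It occurs in atom $d$ and cannot cross a gap, so it ends in $[d,h_1]$. Since $s>1$, some $y\in Y$ starts at $s$. Suppose that $x$ ends before $h_1$. Then $h_1>d$, and prefixing $x$ to the sequence in (5) gives $(s-1)\sim_e h_1$. The variable $y$ gives $h_1\sim_{s-1}e$. Since $x\notin V_{h_1}$, (4) shows that $(s-1,h_1,e)$ is a weak triad. This proves the claim. Symmetrically, every right variable starts at $h_2+1$.

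*Step 3: if both kinds exist, then $h_1=h_2$.* Let $x$ be left and $x'$ right. Choose $y,y'\in Y$ such that $y$ starts at $s$ and $y'$ ends at $t$. The sequence $x,y'$ gives $(s-1)\sim_{t+1}h_2$. The sequence $y,x'$ gives $h_2\sim_{s-1}(t+1)$. If $h_1<h_2$, neither $x$ nor $x'$ belongs to $V_{h_2}$, so $(s-1,h_2,t+1)$ is a weak triad.

*Step 4: the split.* Take $h=h_1$ if a left variable exists, and $h=h_2$ otherwise. Then $h$ is a gap, all left variables end at $h$, and all right variables start at $h+1$.

A variable occurring both inside and outside $[s,h]$ crosses $s-1$ or $h$. It is therefore left or in $Y$, and in either case occurs throughout $[s,h]$. The argument for $[h+1,t]$ is symmetric. ■

**Proof of Proposition 2.** Deleting a tuple of nonpositive weight never increases the objective. We may therefore replace negative weights by 0, add all missing tuples over a common nonempty domain with weight 0, and delete the zero-weight tuples from the final solution. Thus $D$ is complete over a domain of size $n$, all weights are nonnegative, and we minimize

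$$F(W)=\#q[W]+y(D\setminus W).$$

We use induction on the number of atoms. The empty query is trivial. With one atom, keep exactly the tuples of weight greater than 1. Otherwise, take a split from Proposition 1, and put $L=n^{|\mathit{Var}(q)|}$.

*Blocks.* A *block* on side $i$ is a pair $b=(i,\alpha)$, where $\alpha$ assigns values to $U_i$. Let $D_b$ consist of the tuples of the relations of $M_i$ that agree with $\alpha$. These sets partition the tuples of those relations. We regard $D_b$ as an instance for $q_i$. Two blocks on opposite sides are *adjacent* if they agree on $U_1\cap U_2$.

Order $K_i$ by increasing variable sets, and call the tuples of its relations *chain tuples*. The *parent* of a chain tuple is its projection onto the preceding atom. The parent of a block is its projection onto the last atom of $K_i$. Where there is no such atom, the parent is a dummy root. Write $\mathrm{pa}(\cdot)$ for the parent.

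For a world $W$, let $z_t=1$ if the chain tuple $t$ and all its ancestor tuples are present, and $z_t=0$ otherwise. At the root, $z=1$. For a block $b$ on side $i$, put $a_b=z_{\mathrm{pa}(b)}\cdot\#q_i[W\cap D_b]$. The variables of $q_i$ occur only in $M_i$, so

$$\#q[W]=\sum_{\{b,c\}\text{ adjacent}}a_b\,a_c.\tag{6}$$

*Candidates.* For each block $b$ on side $i$ and each $\lambda\in\{0,\dots,L\}$, compute a subset $X\subseteq D_b$ minimizing

$$\lambda\cdot\#q_i[X]+y(D_b\setminus X).\tag{7}$$

For $\lambda=0$, take $D_b$. For $\lambda>0$, use the induction hypothesis with weights $y/\lambda$. These subsets, together with $\emptyset$, are the *candidates* of $b$.

If a world is fixed outside $D_b$, then by (6) its objective is a constant plus (7), for some integer $\lambda\in[0,L]$. Its part in $D_b$ can thus be replaced by a candidate without increasing $F$. Doing this one block at a time shows that some optimal world uses a candidate in every block.

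For $0\le k\le L$, let $\gamma_b(k)$ be the least value of $y(D_b\setminus X)$ among candidates $X$ with $\#q_i[X]\le k$.

*Combining the blocks.* Now regard $z_t\in\{0,1\}$ and $a_b\in\{0,\dots,L\}$ as free variables, subject to $z_t\le z_{\mathrm{pa}(t)}$ and $a_b\le Lz_{\mathrm{pa}(b)}$. Minimize

$$\Phi=\sum_{\{b,c\}\text{ adjacent}}a_ba_c+\sum_{t\text{ chain}}y(t)\big(z_{\mathrm{pa}(t)}-z_t\big)+\sum_b\Big(\gamma_b(a_b)-\gamma_b(0)\big(1-z_{\mathrm{pa}(b)}\big)\Big).$$

The term for $b$ in the last sum is 0 if $z_{\mathrm{pa}(b)}=0$, and is $\gamma_b(a_b)$ otherwise.

A world that uses candidates gives, by the earlier definitions of $z$ and $a$, a feasible solution with $\Phi\le F(W)$.

Conversely, given a feasible solution, delete exactly the chain tuples with $z_t<z_{\mathrm{pa}(t)}$. In each block with $z_{\mathrm{pa}(b)}=1$, use a candidate attaining $\gamma_b(a_b)$. Keep the other blocks whole. Each of those has a deleted ancestor and contributes no witness. The resulting world satisfies $F(W)\le\Phi$. Hence a minimizer of $\Phi$ yields a minimizer of $F$.

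*The cut.* We use standard encodings (Picard and Ratliff, 1975; Ishikawa, 2003). Write $a_b=\sum_{k=1}^L u_{b,k}$, with Boolean variables satisfying

$$z_{\mathrm{pa}(b)}\ge u_{b,1}\ge\dots\ge u_{b,L}.$$

Then $\gamma_b(a_b)=\gamma_b(0)+\sum_k(\gamma_b(k)-\gamma_b(k-1))u_{b,k}$ is affine. Complement all Boolean variables on side 2. The objective becomes an affine function plus terms $u(1-v)$, and every constraint has the form $u\le v$.

This is a minimum-cut problem, with value 1 meaning the source side. A term $u(1-v)$ is a unit-capacity arc from $u$ to $v$. A constraint $u\le v$ is an infinite-capacity arc from $u$ to $v$. Affine terms become, up to a constant, arcs from the source or to the sink.

Each call solves one polynomial-size cut problem and makes polynomially many recursive calls, with weights of polynomial bit length. The depth is at most the number of atoms, which is fixed. ■

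For hardness, we first reduce to the two basic queries, and then give three constructions. Call a tuple *certain* if it has probability 1, and *uncertain* otherwise. We only need to consider worlds containing all certain tuples.

**Lemma 1.** Let $(A,B,C)$ be a weak triad of $q$. Put $q'=q_\triangle$ if it is a triad, and $q'=q_{\rm path}$ otherwise. Every input $(D',\pi')$ for $q'$ can be transformed in polynomial time into an input for $q$ with

$$\underline{\mathbb E}(\#q)=\underline{\mathbb E}(\#q'),\qquad \underline{\mathbb E}(\exists q)=\underline{\mathbb E}(\exists q').$$

The only new probability used is 1.

*Proof.* Match $A,B,C$ with $R,S,T$. For each variable $w$ of $q'$, choose a nonempty set $X_w$ of variables of $q$ as follows.

- $X_x$ and $X_y$ consist of the sequences for $A\sim_C B$ and $B\sim_A C$, respectively.
- For a triad, $X_z$ consists of the sequence for $A\sim_B C$.
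- Otherwise, $X_u$ consists of one variable of $\mathit{Var}(A)\setminus\mathit{Var}(B)$, and $X_v$ of one variable of $\mathit{Var}(C)\setminus\mathit{Var}(B)$. Neither variable occurs in both $A$ and $C$, since $A\sim_B C$ fails.

Each $X_w$ is connected through co-occurrence in atoms. It meets one of $A,B,C$ exactly when $w$ occurs in the matching atom.

For an assignment $\nu$ of the variables of $q'$ over the active domain of $D'$, define an assignment of the variables of $q$ by

$$\hat\nu(s)=\big(\nu(w)\big)_{w:\ s\in X_w},$$

where each list, including the empty one, is a constant. The tuples $\nu(R)$ and $\hat\nu(A)$ determine each other. Include $\hat\nu(A)$ whenever $\nu(R)\in D'$, with the same probability, and treat $B$ and $C$ likewise. For each other atom, include all its images under the assignments $\hat\nu$ as certain tuples.

In a witness of $q$, two variables of $X_w$ that share an atom have the same $w$-coordinate. By connectivity, all variables of $X_w$ do. Thus the witness is $\hat\nu$ for a unique $\nu$. Moreover, $\hat\nu$ is a witness in a world exactly when $\nu$ is one in the corresponding world of $D'$. Compatible distributions correspond as well. ■

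**Lemma 2.** Equation (3) holds.

*Proof.* Let $\xi_i$ indicate the presence of $R(1,i)$. For an edge $e=(i,j)$, let $\eta$ and $\sigma$ indicate $T(e,1)$ and $S(i,e)$. The number of witnesses with $y=e$ is

$$f_e=\sigma(1+\xi_i)(1+\eta)+(1+\xi_j)(1+\eta).$$

On Boolean values,

$$\sigma(1+\xi_i)(1+\eta)\ge2\sigma-1+\max(\xi_i,\eta)=2\sigma-1+\tfrac12\big(\xi_i+\eta+|\xi_i-\eta|\big),$$

$$(1+\xi_j)(1+\eta)=1+\tfrac32(\xi_j+\eta)-\tfrac12|\xi_j-\eta|.$$

Adding these and applying the triangle inequality gives

$$f_e\ge2\sigma+2\eta+\tfrac12\xi_i+\tfrac32\xi_j-\tfrac12|\xi_i-\xi_j|,$$

with equality when $\eta=\xi_i$ and $\sigma=1-\xi_i$. Summing over edges and taking expectations proves the lower bound in (3).

To attain it, let $\xi$ be the indicator vector of one side of a maximum cut or of the other side, each with probability $1/2$. On every edge, set $\eta=\xi_i$ and $\sigma=1-\xi_i$. This distribution is compatible. ■

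**Lemma 3.** For some $\delta>0$, approximating $\underline{\mathbb E}(\#q_{\rm path})$ within a factor $|D|^\delta$ is NP-hard.

*Proof.* We reduce from 3-colorability. Given $G$ with $n\ge1$ vertices, let $H$ be the Cartesian product of $G$ with a triangle. Its vertices are pairs $(i,c)$ with $c\in\mathbb Z_3$. Its edges join $(i,c)$ to $(i,c')$ for $c\ne c'$, and to $(j,c)$ when $ij$ is an edge of $G$.

Independent sets of size $n$ in $H$ correspond to proper 3-colorings of $G$. If a coloring exists, its three cyclic shifts partition $H$ into independent sets.

Put $M=9n+|E(H)|$ and $N=4M^2$. For each vertex $h$ of $H$, create values $h_1,h_3$ for $x$ and values $h_2,h_4$ for $y$. Set

$$\omega(h_1)=\omega(h_4)=1,\qquad \omega(h_2)=\omega(h_3)=N.$$

Each value $a$ receives $\omega(a)$ certain tuples and $N^2\omega(a)$ tuples of probability $1/3$. They have the form $R(\cdot,a)$ for an $x$-value and $T(a,\cdot)$ for a $y$-value. The relation $S$ has $M$ tuples:

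- $S(h_1,h_2)$, $S(h_3,h_2)$ and $S(h_3,h_4)$, each of probability $2/3$, for every vertex $h$;
- a certain tuple $S(h_1,k_4)$ for every edge $hk$ of $H$, oriented arbitrarily.

Let $\xi_a\in[0,1]$ be the fraction of the probability-$1/3$ tuples of $a$ that are present, and let $\sigma_{ab}$ indicate $S(a,b)$. The count is

$$\sum_{S(a,b)}\sigma_{ab}\,\omega(a)\omega(b)\,(1+N^2\xi_a)(1+N^2\xi_b).\tag{8}$$

*Suppose that $G$ is 3-colorable.* Choose one of the three independent sets uniformly, and call it $X$. For $h\in X$, set all four $\xi_{h_r}$ to 1 and omit the three uncertain $S$-tuples of $h$. For $h\notin X$, set them to 0 and include those tuples. This distribution is compatible, and every summand of (8) is at most $1+N^2$. Hence $\underline{\mathbb E}\le2MN^2$.

*Suppose that $G$ is not 3-colorable.* Take any compatible distribution. Given the world, draw independent Boolean variables $\zeta_a$ with means $\xi_a$. Replacing $\xi$ by $\zeta$ preserves the expectation of (8), and $\mathbb E\zeta_a=1/3$. That expectation is at least $N^3(\Sigma_1+\Sigma_2)$, where

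$$\Sigma_1=\sum_{S(a,b)\text{ uncertain}}\mathbb E\big(\sigma_{ab}(\zeta_a+\zeta_b)\big),\qquad \Sigma_2=\sum_{S(a,b)\text{ certain}}\mathbb E(\zeta_a\zeta_b).$$

For an uncertain $S(a,b)$, we have $\mathbb E\sigma_{ab}+\mathbb E\zeta_a=1$. Therefore $P(\zeta_a=\sigma_{ab})=2\mathbb E(\sigma_{ab}\zeta_a)$, and likewise for $b$. If $\zeta_a\ne\zeta_b$, one of them equals $\sigma_{ab}$. A union bound along each path $h_1,h_2,h_3,h_4$ gives

$$\sum_hP(\zeta_{h_1}\ne\zeta_{h_4})\le2\Sigma_1.$$

Let $X=\{h:\zeta_{h_1}=\zeta_{h_4}=1\}$. Since $P(h\in X)=\frac13-\frac12P(\zeta_{h_1}\ne\zeta_{h_4})$, we obtain $\mathbb E|X|\ge n-\Sigma_1$. The number $e(X)$ of edges of $H$ inside $X$ has expectation at most $\Sigma_2$.

Removing one endpoint of each such edge leaves an independent set, so always $|X|-e(X)\le n-1$. Thus $\Sigma_1+\Sigma_2\ge1$, and $\underline{\mathbb E}\ge N^3$.

The two cases differ by a factor of at least $N/(2M)=2M$, and the instance has size polynomial in $M$. ■

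**Lemma 4.** Proposition 3(b) holds for $q_\triangle$.

*Proof.* We use the following result (Guruswami, 2004). For some $\varepsilon_0\in(0,1)$, given $K$ three-element sets, it is NP-hard to distinguish these two cases: some 2-coloring of the elements leaves no set monochromatic, or every 2-coloring leaves at least $\varepsilon_0K$ sets monochromatic.

An instance for $q_\triangle$ is a tripartite graph, with vertex classes indexed by $\mathbb Z_3$. Tuples are edges and witnesses are triangles.

Create an edge $f_i$ for each element $i$. For each set $s$, create two triangles $T_s^0,T_s^1$, with sides labeled by the elements of $s$. All these pieces are vertex-disjoint, and their edges have probability $1/2$.

For $i\in s$ and $b\in\{0,1\}$, connect $f_i$ to side $i$ of $T_s^b$ by a *strip* $w_0,\dots,w_{\ell+1}$. Here $w_0w_1=f_i$, the edge $w_\ell w_{\ell+1}$ is that side, and the other vertices are new. The class increases by 1 at each step, which fixes $\ell$ modulo 3. Choose $\ell\in\{4,\dots,9\}$ with this residue and with $\ell\equiv b\pmod2$. Give the edges $w_jw_{j+1}$ probability $1/2$, and make the edges $w_jw_{j+2}$ certain.

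Every new edge has a new endpoint, and the neighbors of a new vertex lie in its strip. So the only triangles are the $T_s^b$ and the triples of consecutive vertices in strips. Each triangle of the latter kind has a certain edge and a *pair* of consecutive uncertain edges. There are at most $54K$ pairs.

Say that a strip *alternates* in a world if exactly one edge of each of its pairs is present. Color element $i$ according to whether $f_i$ is present. If all six strips of $s$ alternate, then one of $T_s^0,T_s^1$ is fully present exactly when $s$ is monochromatic.

If a coloring leaves no set monochromatic, extend it so that all strips alternate. The resulting world has no triangle. Neither does the world obtained by complementing all uncertain edges. Their equal mixture is compatible, so $\underline{\mathbb E}(\exists q_\triangle)=0$.

In the other case, take a compatible distribution, and let $\rho$ be the probability that a triangle is present. In a triangle-free world, each monochromatic set has a non-alternating strip, and hence a pair with both edges absent. Since the marginals are $1/2$, each pair is as likely to be wholly absent as wholly present. A wholly present pair gives a triangle. Therefore

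$$\varepsilon_0K(1-\rho)\le\mathbb E(\text{number of absent pairs})=\mathbb E(\text{number of present pairs})\le54K\rho,$$

and $\rho\ge\varepsilon_0/55$. ■

**Proof of Proposition 3.** Part (b) follows from Lemmas 1 and 4. If $q$ has a triad, it also implies (a), because $\underline{\mathbb E}(\#q)=0$ exactly when $\underline{\mathbb E}(\exists q)=0$.

Otherwise, Lemma 1 applies with $q_{\rm path}$. Lemma 2 gives exact hardness from Max-Cut, and Lemma 3 gives hardness of approximation. The polynomial increase in instance size only changes $\delta$. ■

**Proof of Theorem 1.** (a) Remark 1 gives the upper endpoint. By (1), minimizing $\Delta_\tau(W)-y(W)$ is the problem of Proposition 2 for $q_A$. Tuples that play no part in $D_\tau$ are simply kept when their weight is positive. Fact 2 now gives the lower endpoint.

(b) Given an input for $q_A$, restore the deleted variables with one fixed constant. Add the corresponding $A$-tuple $\tau$, with probability $1/2$, as the only tuple of its relation. By (1), $\underline{\mathit{CE}}(\#q,\tau)=\underline{\mathbb E}(\#q_A)$. Apply Proposition 3(a). ■

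## B. Proof of Theorem 2

We use the following form of the flow algorithm of Meliou et al. (2010).

> $(\ast)$ For a triad-free query $r$, a set $I\subseteq D$ and rational weights $y$, we can find in polynomial time a maximum-weight world that contains $I$ and falsifies $\exists r$, or report that none exists.

To see this, order the atoms by Fact 1, with variable sets $V_1,\dots,V_m$ and $V_0=V_{m+1}=\emptyset$. Discard the negative-weight tuples outside $I$. The nodes in layer $j$ are the assignments to $V_j\cap V_{j+1}$. A tuple $t$ of atom $j$ is an arc between its projections in layers $j-1$ and $j$. Its capacity is infinite if $t\in I$, and $y(t)$ otherwise. Witnesses are exactly the source-to-sink paths, so a minimum cut gives the optimal deletions. If $r$ is empty, no world falsifies it.

Below, $\Delta_\tau$ refers to $\exists q$, and $y^+$ is the sum of the positive weights.

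**(a)** Since $\Delta_\tau$ takes values in $\{0,1\}$,

$$\min_W\big(\Delta_\tau(W)-y(W)\big)=\min\Big\{1-y^+,\ -\max_{\Delta_\tau(W)=0}y(W)\Big\}.$$

By (2), $\Delta_\tau(W)=0$ exactly when $W\setminus\{\tau\}$ has a witness of $q$, or $W_\tau$ falsifies $\exists q_A$. For the first possibility, enumerate the witnesses avoiding $\tau$, and add all positive-weight tuples to each. For the second, apply $(\ast)$ to $q_A$ on $D_\tau$, and keep the remaining tuples of positive weight. Fact 2 applies.

**(b)** Similarly, minimizing $-\Delta_\tau(W)-y(W)$ reduces to finding a maximum-weight world with $\Delta_\tau(W)=1$.

Let $r$ be the component of $A$. Enumerate the witnesses $w$ of $q$ that contain $\tau$, and require $I=w\setminus\{\tau\}\subseteq W$. This makes all other components true. Hence $\Delta_\tau(W)=1$ exactly when $W\setminus\{\tau\}$ falsifies $\exists r$. Apply $(\ast)$ to $r$ on $D\setminus\{\tau\}$, and include $\tau$ if its weight is positive. Take the best result over all $w$, and apply Fact 2 to $-\Delta_\tau$.

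**(c)** Suppose that $q_A$ has a triad. Use the construction in the proof of Theorem 1(b). Since $\tau$ is the only $A$-tuple, (2) gives $\underline{\mathit{CE}}(\exists q,\tau)=\underline{\mathbb E}(\exists q_A)$. Proposition 3(b) gives a constant additive gap.

Now suppose that the component $r$ of $A$ has a triad. Starting from an input $D'$ for $r$, add one witness of $q$ on new constants, as in the *fresh expansion* of Azúa and Bertossi (2025). Let $\tau$ be its $A$-tuple. Give $\tau$ probability $1/2$ and make the other new tuples certain.

Every world satisfies $\exists q$ once $\tau$ is inserted, and the components other than $r$ are always true. Because $r$ is connected, its only witness that uses a new tuple is the new witness, which contains $\tau$. Thus $\Delta_\tau(W)=1-\exists r[W\cap D']$, and

$$\overline{\mathit{CE}}(\exists q,\tau)=1-\underline{\mathbb E}(\exists r),$$

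where the right-hand side is evaluated on $D'$. Proposition 3(b) again gives a constant additive gap. ■
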